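\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand*{\seq}[2][n]{#2_{1},\ldots,#2_{#1}}
\newcommand*{\Var}{\mathit{Var}}
\newenvironment{pf}{\par\noindent{\sc Proof }}{\hfill$\Box$\par\medskip}

\title{A Note on Omitting the Occur-Check:\\ a Proof without Infinite Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent proved that if at least one run of the Martelli-Montanari algorithm
on a finite set of equations does not fail on the occur-check, then every run
of Colmerauer's algorithm, which lacks the check, gives a correct result for
this set. The existing proofs solve recursive equations in the domain of
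infinite terms. Here we give a short proof that uses finite terms only.
In place of the construction of an infinite solution it has one induction,
over the congruence generated by the output of the algorithm.
We also simplify the proof that the algorithm terminates.
\end{abstract}

\section{Introduction}

Prolog systems usually skip the occur-check. The classical justifications
\cite{AP94,CP94} show that the equations to be solved are NSTO (not subject to
occur-check) \cite{DFT91}, so that {\em no} run of the nondeterministic
unification algorithm fails on the check. The main theorem of Drabent
\cite[Th.\,14]{Dra21} requires much less. Once a {\em single} run avoids such
failure, all the runs of an algorithm without the check, due to Colmerauer
\cite{Col82}, are correct.

The difficulty is to show that this algorithm cannot stop with cyclic
equations, like $X\doteq f(X)$, while overlooking a clash of function symbols
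that the standard algorithm is able to find. All the proofs known to us do this
by extending terms, substitutions and solutions to infinite ones, and showing
that the cyclic equations have an infinite solution. In \cite{Dra21} this is
derived from a theorem of Courcelle \cite[Th.\,4.3.1]{Cou83}. The extended
report \cite[Lemma 10]{Dra22} adds a direct construction, in which the solution
is the limit of the powers of a substitution, and is verified depth by depth.
An earlier version of the theorem \cite[Th.\,7]{Dra21ex} also relies on infinite
solutions.

We show that the cyclic equations need not be solved at all. It is enough to
close them under the ordinary rules of equality, and to observe that no rule
leads to a clash, or relates two compound terms without their arguments being
related (Lemma \ref{lem.generated}). We keep Drabent's plan of comparing two
runs by means of an invariant, but the invariant is now syntactic. The theorem
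is obtained in full, including termination, and no result of
\cite{Col82,Cou83,Dra21ex,Dra21,Dra22} is assumed. The origins of the employed
ideas are discussed in Section \ref{sec.comments}.

\subsection*{Preliminaries}

Our notation is that of \cite{Apt97,Dra21}. All terms and equation sets are
finite. Each function symbol has a fixed arity, which is 0 for constants. Atoms
and tuples are treated as terms. By $\Var(t)$ we denote the set of variables of
$t$, and by $|t|$ the number of nodes of $t$ viewed as a tree. A {\em clash} is
an equation $f(\seq s)\doteq g(\seq[m]t)$ with $f\neq g$.

A step of the Martelli-Montanari algorithm (MMA) selects any equation of the
current set that has one of the following forms, and performs the corresponding
action.
\begin{center}
\begin{tabular}{l@{\ }l@{\ \ $\longrightarrow$\ \ }l}
(1) & $f(\seq s)\doteq f(\seq t)$
    & replace it by $s_1\doteq t_1,\ldots,s_n\doteq t_n$\\
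(2) & a clash & fail\\
(3) & $X\doteq X$ & remove it\\
(4) & $t\doteq X$, with $t$ not a variable & replace it by $X\doteq t$\\
(5) & $X\doteq t$, with $X\notin\Var(t)$, $X$ occurring elsewhere
    & apply $\{X/t\}$ to the other equations\\
(6) & $X\doteq t$, with $X\in\Var(t)$, $X\neq t$ & fail
\end{tabular}
\end{center}
A {\em run} continues until it fails or no action applies. The {\em last set}
of a failing run is the one to which (2) or (6) is applied. A run of MMA is
{\em occur-check free} if it does not use (6).

A set $\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is {\em solved} if $\seq X$ are
distinct variables that do not occur in $\seq t$. It then has the most general
unifier (mgu) $\{X_1/t_1,\ldots,X_n/t_n\}$. We need just one textbook fact about
MMA \cite[Chapter 2]{Apt97}: each run is finite, and unless it fails, its last
set is solved.

\section{Omitting the occur-check}

We first recall the algorithm and show that it terminates. Then we introduce
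the invariant, and derive the theorem.

\subsection{The algorithm}

\begin{definition}[\cite{Col82,Dra21}]
Algorithm {\bf MMA$^-$} has actions (1)--(4) and the following two.
\begin{itemize}
\item[(5a)]
  Select $X\doteq Y$, where $Y$ is a variable other than $X$, and $X$ occurs
  elsewhere. Apply $\{X/Y\}$ to the other equations.
\item[(5b)]
  Select $X\doteq t$ and $X\doteq u$, where $t,u$ are distinct non-variable
  terms and $|t|\leq|u|$. Replace $X\doteq u$ by $t\doteq u$.
\end{itemize}
A set $\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is {\bf semi-solved} if $\seq X$
are distinct variables and, whenever $t_i$ is a variable, $X_i$ has just one
occurrence in the set (so $t_i\neq X_i$).
\end{definition}

A set to which no action of MMA$^-$ applies is semi-solved. Indeed, its left
hand sides are variables because of (1), (2), (4). The condition on variable
right hand sides holds because of (3), (5a). The left hand sides are then
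distinct because of (5b).

\begin{lemma}\label{lem.termination}
Each run of MMA$^-$ is finite.
\end{lemma}

\begin{pf}
No action introduces new variables or function symbols. After (5a) is applied
to $X\doteq Y$, the only occurrence of $X$ is the left hand side of an equation
between two variables. This remains so, as such an equation cannot be selected,
and can change only by a renaming of its right hand side. Thus (5a) is performed
at most once per variable, and it suffices to show that the other actions cannot
go on forever.

Let the {\em weight} of an equation be
\[
w(s\doteq t)=3\max(|s|,|t|)+
\begin{cases}
2 & \text{if $t$ is a variable,}\\
1 & \text{if $s$ is a variable and $t$ is not,}\\
0 & \text{otherwise.}
\end{cases}
\]
Action (1) lowers the maximum, (4) and (5b) keep it and lower the second
summand, and (3) just removes an equation. So each of them replaces one equation
by fewer than $k$ lighter ones, where $k\geq2$ exceeds all the arities in the
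input. Hence each of them decreases the natural number $\sum_e k^{w(e)}$, where
$e$ ranges over the current set.
\end{pf}

\subsection{Invertible congruences}

\begin{definition}
A {\bf congruence} is an equivalence relation $\sim$ on terms such that
\[
s_1\sim t_1,\ \ldots,\ s_n\sim t_n
\quad\text{implies}\quad f(\seq s)\sim f(\seq t).
\tag{C}
\]
It is {\bf invertible} if, conversely,
\[
f(\seq s)\sim g(\seq[m]t)
\quad\text{implies}\quad f=g \text{ and } s_1\sim t_1,\ \ldots,\ s_n\sim t_n.
\tag{I}
\]
An equation set $E$ {\bf holds} in $\sim$ if $s\sim t$ for each $s\doteq t$ from
$E$.
\end{definition}

A clash holds in no invertible congruence. For any substitution $\theta$, the
relation $s\theta=t\theta$ is an invertible congruence, and $E$ holds in it iff
$\theta$ unifies $E$.

\begin{lemma}\label{lem.invariant}
Let an action of MMA or MMA$^-$ transform an equation set $E$ into an equation
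set $E'$. Then $E$ and $E'$ hold in the same invertible congruences. In
particular, they have the same unifiers.
\end{lemma}

\begin{pf}
For (1) use (C) and (I), for (3) reflexivity, and for (4) symmetry. Each of (5),
(5a), (5b) keeps an equation $X\doteq t$, and replaces some occurrences of $X$
by $t$ in other equations. If either $E$ or $E'$ holds in $\sim$ then $X\sim t$.
So, by (C), each side of an equation is related to its new version, and the
other set holds in $\sim$ too.
\end{pf}

The next lemma makes infinite terms unnecessary. Its proof uses dereferencing,
as known from Prolog implementations.

\begin{lemma}\label{lem.generated}
The least congruence in which a semi-solved set holds is invertible.
\end{lemma}

\begin{pf}
Let the set be $\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$. The least congruence
$\sim$ consists of the pairs derivable from the axioms $X_i\sim t_i$ by
reflexivity, symmetry, transitivity and (C). Put $X_i^*=t_i^*$, and $u^*=u$ for
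any term $u\notin\{\seq X\}$. This recursion stops, for if $t_i$ is $X_j$ then
$X_j$ occurs twice, so $t_j$ is not a variable.

Write $u\approx v$ when $u^*$ and $v^*$ are the same variable, or have the same
main function symbol and $\sim$-related corresponding arguments. Then $u\sim v$
implies $u\approx v$, by induction on the derivation:
\begin{itemize}
\item $\approx$ is reflexive, symmetric and transitive, because $\sim$ is;
\item for an axiom, $u^*$ and $v^*$ are the same term;
\item for a conclusion of (C), we have $u^*=u$ and $v^*=v$, and the premises
  say that the arguments are $\sim$-related.
\end{itemize}
For non-variable $u,v$, the implication just proved is (I).
\end{pf}

\subsection{WNSTO}

Following \cite{Dra21}, we call $E$ {\bf WNSTO} (weakly NSTO) if some run of MMA
on $E$ is occur-check free. MMA$^-$ is {\bf sound} for $E$ if each of its runs
on $E$ fails when $E$ is not unifiable, and ends with a unifiable semi-solved
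set when $E$ is unifiable.

\begin{theorem}[Drabent]\label{th.main}
If an equation set $E$ is WNSTO then MMA$^-$ is sound for $E$.
\end{theorem}

\begin{pf}
Take any run of MMA$^-$ on $E$. By Lemma \ref{lem.termination} it has a last set
$F$. Let $G$ be the last set of an occur-check free run of MMA on $E$. By Lemma
\ref{lem.invariant}, the sets $E,F,G$ hold in the same invertible congruences,
and have the same unifiers.

If the run of MMA$^-$ fails then $F$ contains a clash, so $E$ is not unifiable.

Otherwise $F$ is semi-solved, and by Lemma \ref{lem.generated} it holds in an
invertible congruence. So does $G$, hence $G$ contains no clash. Thus the run of
MMA ends neither with (2) nor, by assumption, with (6). So $G$ is solved, and
$G,E,F$ are unifiable.
\end{pf}

In \cite{Dra21} a correct successful run is also described by saying that
iterating action (5) on $F$ yields an mgu of $E$. For completeness, we check
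this. The only action of MMA that can apply to a unifiable semi-solved set is
(5), with a non-variable $t$. It changes no left hand side, creates no variable
right hand side, and copies only variables of $t$, so the set stays semi-solved.
Its unifiers stay the same, by Lemma \ref{lem.invariant}. Hence iterating (5) on
$F$ is a run of MMA that does not fail. It ends with a solved set with the same
unifiers as $E$.

\subsection{Examples}

\begin{example}\rm
The set $E=\{X\doteq f(X),\ X\doteq f(a)\}$ is not NSTO, as (6) applies to its
first equation. It is WNSTO, as applying (5) to the second one turns the first
into $f(a)\doteq f(f(a))$, and then (1) gives the clash $a\doteq f(a)$. So $E$
holds in no invertible congruence, and MMA$^-$ cannot reach a semi-solved set.
One of its runs replaces $X\doteq f(a)$ by $f(X)\doteq f(a)$, and this by
$X\doteq a$. It then replaces $X\doteq f(X)$ by $a\doteq f(X)$, and fails.
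\end{example}

\begin{example}\rm
The congruence of Lemma \ref{lem.generated} is not equality of infinite terms
under another name. In any solution of $\{X\doteq f(X),\ Y\doteq f(Y)\}$ in
infinite terms, $X$ and $Y$ have the same value. However $X\not\sim Y$, as the
set holds in the congruence $\Var(s)=\Var(t)$.
\end{example}

\section{Comments}\label{sec.comments}

Let us first compare the proof with those of \cite{Dra21,Dra22}. Lemma
\ref{lem.invariant} and the proof of Theorem \ref{th.main} parallel the
corresponding steps there, with invertible congruences in the role of infinite
solutions. The main saving is in Lemma \ref{lem.generated}. Its induction
replaces the definition of infinite terms and of substitution on them, and the
existence theorem for infinite solutions (or the limit construction with its
verification). In the termination proof, the exponential sum is an idea of
Colmerauer \cite{Col82}. With the weight used here, every action to be counted
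replaces an equation by lighter ones, as in the multiset method of \cite{DM79}.
So we need neither the separate inequality of \cite[Lemma 8]{Dra21}, nor the
lexicographic measure with its two additional counters.

Invertible congruences are not a new notion. Conditions (C) and (I) correspond
to Clark's equality axioms \cite{Cla78} without the one expressing the
occur-check. Equivalences satisfying (I) underlie the unification algorithms of
Huet \cite{Hue76}, and of Paterson and Wegman \cite{PW78}. The name comes from
the theory of recursive types, where the counterpart of Lemma
\ref{lem.generated} for systems of recursive type definitions is known
\cite[Part II]{BDS13}. So we make no claim of novelty for that lemma. Our point
is that it has a proof of a few lines, and that it is all one needs to know
about cyclic equations to obtain Theorem \ref{th.main}.

\paragraph{Conclusions}
We proved soundness of MMA$^-$ for WNSTO equation sets without leaving the
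domain of finite terms. As the statement is unchanged, its consequence from
\cite{Dra21} follows as before: a program and a query may be executed with
MMA$^-$ whenever all the unifications arising in their SLD-tree are WNSTO.

\begin{thebibliography}{Dra21b}

\bibitem[AP94]{AP94}
K.~R. Apt and A.~Pellegrini.
On the occur-check-free Prolog programs.
{\em ACM Trans. Program. Lang. Syst.} 16(3):687--726, 1994.

\bibitem[Apt97]{Apt97}
K.~R. Apt.
{\em From Logic Programming to Prolog}. Prentice-Hall, 1997.

\bibitem[BDS13]{BDS13}
H.~Barendregt, W.~Dekkers and R.~Statman.
{\em Lambda Calculus with Types}. Cambridge University Press, 2013.

\bibitem[Cla78]{Cla78}
K.~L. Clark.
Negation as failure.
In {\em Logic and Data Bases}, pp.\ 293--322. Plenum Press, 1978.

\bibitem[Col82]{Col82}
A.~Colmerauer.
Prolog and infinite trees.
In {\em Logic Programming}, pp.\ 231--251. Academic Press, 1982.

\bibitem[Cou83]{Cou83}
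B.~Courcelle.
Fundamental properties of infinite trees.
{\em Theor. Comput. Sci.} 25:95--169, 1983.

\bibitem[CP94]{CP94}
R.~Chadha and D.~A. Plaisted.
Correctness of unification without occur check in Prolog.
{\em J. Log. Program.} 18(2):99--122, 1994.

\bibitem[DFT91]{DFT91}
P.~Deransart, G.~Ferrand and M.~T\'eguia.
NSTO programs (not subject to occur-check).
In {\em Logic Programming, Proceedings of the 1991 International Symposium},
pp.\ 533--547. MIT Press, 1991.

\bibitem[DM79]{DM79}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
{\em Commun. ACM} 22(8):465--476, 1979.

\bibitem[Dra21a]{Dra21}
W.~Drabent.
A note on occur-check.
In {\em ICLP 2021}, EPTCS, 2021. arXiv:2109.08278.

\bibitem[Dra21b]{Dra21ex}
W.~Drabent.
SLD-resolution without occur-check, an example.
arXiv:2103.01911, 2021.

\bibitem[Dra22]{Dra22}
W.~Drabent.
A note on occur-check (extended report).
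arXiv:2204.05379, version of 2022-12-31.

\bibitem[Hue76]{Hue76}
G.~Huet.
{\em R\'esolution d'\'equations dans des langages d'ordre $1,2,\ldots,\omega$}.
Th\`ese d'\'Etat, Universit\'e Paris VII, 1976.

\bibitem[PW78]{PW78}
M.~S. Paterson and M.~N. Wegman.
Linear unification.
{\em J. Comput. Syst. Sci.} 16(2):158--167, 1978.

\end{thebibliography}

\end{document}
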